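# When strength of schedule can only break ties: four axioms that force four lexicographic criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scoring procedures defined on all profiles of incomplete paired comparisons, with draws allowed and with any numbers of alternatives and judges. We consider the neutral and anonymous procedures that satisfy self-consistent monotonicity and macrovertex independence, ignore idle participants, and meet a weak Archimedean condition. The first theorem states that every such procedure ranks the compared alternatives by net wins and then by three specific tie-breakers. When all alternatives have equally many comparisons, these tie-breakers are the Buchholz score and its next two iterates. The second theorem shows that the axioms are compatible and that the next criterion in this sequence is not forced. None of the four axioms can be dropped from the first theorem.

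## 1. Introduction

When every pair of alternatives is compared equally often, the alternatives can be ranked by *net wins*, that is, wins minus losses. With incomplete preferences the strength of the opponents also matters. Indirect scoring procedures usually let a hard schedule make up for a shortage of wins. Swiss-system tournaments use the schedule only to break ties.

Chebotarev and Shamis [3, 4] expressed sensitivity to the schedule by the axiom of *self-consistent monotonicity* (SCM). At the end of [4] they proposed *macrovertex independence* and *splitting balance* as further conditions for an axiomatic construction of scoring procedures. The generalized row sum procedure satisfies macrovertex independence [2, Property 8], and it satisfies SCM when its parameter obeys $0<\varepsilon\le 1/(m(n-2))$ [3, Theorem 8]. This bound involves the numbers $n$ of alternatives and $m$ of judges, including those that take part in no comparison. We ask what SCM and macrovertex independence allow if such idle participants must not matter.

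Under a weak Archimedean condition, the answer is that the schedule can only break ties. The first three tie-breakers are also determined. The fourth is not, because of a quadratic quantity that is conserved inside macrovertices.

The closest earlier result is due to Csató [7]. He proved that self-consistency, a weakening of SCM, contradicts independence of irrelevant matches but is compatible with macrovertex independence. González-Díaz, Hendrickx and Lohmann [8] tested particular procedures against a list of axioms. That a small $\varepsilon$ turns the generalized row sum into a tie-breaking rule was observed in [6]. Characterizations of net wins itself, such as [1, 10], assume that opposite or cyclic results cancel. We assume no cancellation, no additivity and no functional form for the scores.

Sections 2–4 give the notation, an example and the axioms. Section 5 states the main theorem and proves its part on net wins, and Section 6 treats the tie-breakers. Section 7 constructs procedures that satisfy the axioms. Section 8 shows that each axiom is needed.

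## 2. Notation

In a *profile*, each of $m$ judges compares some pairs from a set $J$ of $n$ alternatives. We call each reported comparison a *game*. Its *result* $\rho$ for a participant is $1$ (a win), $0$ (a draw) or $-1$ (a loss).

A *scoring procedure* assigns real scores $s_i$, $i\in J$, to every profile, for all $n$ and $m$. Procedures are assumed neutral and anonymous: renaming the alternatives or the judges does not affect the scores.

Let $b_i$ be the net wins of $i$. For a vector $u$ indexed by $J$, put
$$(\Delta u)_i=\sum_{\text{games of }i}(u_{\rm opp}-u_i),$$
where "opp" is the opponent in the game. Thus $-\Delta$ is the Laplacian of the comparison multigraph. The system
$$x_i=\sum_{\text{games of }i}\bigl(\rho+\varepsilon(x_{\rm opp}-x_i)\bigr),\qquad i\in J,\tag{1}$$
defines the generalized row sums up to a positive factor. Except in Section 8, we treat $\varepsilon$ as a formal variable. The unique solution is then
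$$x=b+\varepsilon\Delta b+\varepsilon^2\Delta^2b+\cdots.$$

A set $M\subseteq J$ is a *macrovertex* if each alternative outside $M$ has the same number of games with every member of $M$. The results of these games may differ.

## 3. An Example

Take five alternatives $p,q,i,i',j$ and $N\ge10$ judges. All the judges prefer $p$ to $q$. Ten of them also find $j$ equivalent to $p$, and one prefers $i$ to $i'$.

For large $N$ it is tempting to place $j$ above $i$. The former has drawn ten times with an outstanding opponent, while the latter has a single win over a weak one. Two familiar procedures that satisfy SCM do prefer $j$ (Section 8). However, $b_i=1$ and $b_j=0$. We shall see that the following axioms put $i$ above $j$ for every $N$.

## 4. The Axioms

Say that $i$ *dominates* $j$ if, after deleting some wins of $i$ and some losses of $j$, their remaining games can be matched one-to-one as follows: in every matched pair, both the result and the opponent's score are at least as high for $i$ as for $j$.

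**Self-consistent monotonicity (SCM).** *If $i$ dominates $j$, then $s_i\ge s_j$. If some game was deleted or some inequality is strict, then $s_i>s_j$.*

**Macrovertex independence (MVI).** *Adding, removing or altering games within a macrovertex does not change the ranking of the alternatives outside it.*

This is the ordinal form used in [7, Axiom 4.1]. It covers both the number and the results of the inner games.

**Idle independence (II).** *Adding an alternative with no games, or a judge who reports nothing, does not change the ranking of the existing alternatives.*

**Archimedean condition (AR).** *For every profile and every alternative $i$ in it, there is an $N\ge1$ with the following property. If we add two new alternatives $p,q$ and $N$ new judges who report only that $p$ is better than $q$, then $s_p\ge s_i\ge s_q$.*

AR is modelled on the continuity, or overwhelming majority, axiom [9, 11], with the majority making just one comparison. We call a procedure *admissible* if it satisfies SCM, MVI, II and AR. One more condition from [4] appears in Sections 7 and 8.

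**Splitting balance.** *If $J$ is split into nonempty sets $J_1,J_2$ and all games between them are won by $J_1$, then $s_i\ge s_j$ for some $i\in J_1$ and $j\in J_2$.*

## 5. A Necessary Condition of Admissibility

**Theorem 1.** *Let a procedure be admissible, and let $i$ and $j$ each have at least one game. If*
$$\bigl(b_i,(\Delta b)_i,(\Delta^2b)_i,(\Delta^3b)_i\bigr)$$
*is lexicographically greater than the corresponding vector of $j$, then $s_i>s_j$.*

Suppose all alternatives have the same number of games. Then the four criteria order them successively by points, by the sum of the opponents' points (the Buchholz score), by the sum of the opponents' Buchholz scores, and by the next such sum.

The proof occupies this section and the next. In both, the procedure is admissible. Reversing all results and negating the scores gives another admissible procedure, so every statement has a *dual*. In the profiles we construct, each game has its own judge.

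### 5.1. A Common Scale

**Lemma 1.** *The scores can be redefined, without changing any ranking, so that:*

1. *SCM holds between alternatives of different profiles;*
2. *adding an unrelated profile or an idle judge changes no score;*
3. *changes within a macrovertex change no score outside it.*

*Proof.* Compare two alternatives of any two profiles by their ranking in the disjoint union of these profiles. A summand of a disjoint union is a macrovertex. By MVI and II, it can be removed without affecting the ranking of the rest. Considering triple unions, we see that the comparison is a weak order and that it is unaffected by unrelated summands and idle judges.

In the union of a profile with its copy, each alternative ties with its copy by symmetry. Hence the weak order extends the ranking of each profile. By MVI, an alternative outside a macrovertex still ties with its copy after the macrovertex is changed in one summand. SCM for the union gives (1). Finally, a weak order on a countable set has a real representation. ∎

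We use these scores until the end of Section 6. Alternatives are *twins* if they have no games with each other and have the same results against the same nonempty list of opponents.

**Lemma 2.**

(a) *If a macrovertex has an outside opponent, a change within it cannot weakly raise all its scores and strictly raise one. The same holds for lowering.*

(b) *Among $2g+h+1$ twins one can add a round robin in which each has $g$ wins, $g$ losses and $h$ draws, without changing any score.*

*Proof.* (a) Otherwise SCM would change the score of the outside opponent, contrary to Lemma 1.

(b) Arrange the twins in a circle, let each beat the next $g$, and let all other pairs draw. By symmetry the twins are tied both before and after the change. They form a macrovertex, so (a) applies. ∎

### 5.2. Standard Scores

An alternative is *universal* if it has exactly one game with every other alternative. Let $U=(\rho_1,\dots,\rho_d)$ be a nonempty list of results with sum $b(U)$, and let $n\ge d+3$. Call integers $\beta_1,\dots,\beta_d$ *feasible* if $|\beta_a+\rho_a|\le n-d-1$ for all $a$.

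**Lemma 3.**

(a) *For $n\ge4$, the score of a universal alternative depends only on $n$ and its net wins $\beta$. Denote it by $v_n(\beta)$. Then $v_n(\beta')>v_n(\beta)$ whenever $\beta'\ge\beta+2$.*

(b) *For feasible $\beta_a$, there is an alternative with results $U$ against opponents with scores $v_n(\beta_a)$. Its score depends only on $n$, $U$ and $\Sigma=\sum_a\beta_a$. Denote it by $F_n(U;\Sigma)$. Then $F_n(U;\Sigma')>F_n(U;\Sigma)$ whenever $\Sigma'\ge\Sigma+2d$.*

(c) $F_n\bigl(U;-(n-d)b(U)\bigr)=v_n(b(U))$.

*Proof.* (a) The complement of a universal alternative is a macrovertex. So the score depends only on the numbers of wins, draws and losses. Apply Lemma 2(b) to three twins who play every other alternative once, first with $(g,h)=(0,2)$ and then with $(1,0)$. This shows that two draws can be replaced by a win and a loss.

If $\beta'\ge\beta+2$, we can realize both values in one profile so that the first alternative beats the second and does at least as well against everyone else. SCM gives the inequality.

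(b) Let $k$ have results $U$ against a set $X$ of $d$ universal alternatives who draw with each other. The results of $X$ against the remaining $n-d-1$ alternatives can produce any feasible net wins. By SCM, $s_k$ is determined by $n$, $U$ and the $\beta_a$.

The set $X$ is a macrovertex. Replacing a draw within it by a win transfers a unit between two of the $\beta_a$ and preserves $s_k$. Such transfers connect all feasible lists with a given sum.

For the inequality, make the numbers $\beta_a+\rho_a$ as equal as possible for each of the two sums. We can then arrange that $\beta'_a\ge\beta_a+2$ for all $a$, and apply (a) and SCM.

(c) Let $n-d$ twins have results $U$ against $X$. Their score is the left-hand side. Adding draws between them makes them universal and preserves their score. ∎

The next lemma says that any fixed score eventually lies in an arbitrarily narrow middle part of the scale $v_n$.

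**Lemma 4.** *For every alternative $i$ and every $\delta\in(0,1)$,*
$$v_n(-\lceil\delta n\rceil)<s_i<v_n(\lceil\delta n\rceil)\quad\text{for all large }n.$$

*Proof.* By duality it suffices to prove the upper bound. Take $p,q,N$ from AR. By Lemma 3(c), $v_n(1)$ is the score of an alternative whose only game is a win. Since $q$ has only losses, $s_q<v_n(1)$.

Fix $d\ge N/\delta$ and let $U$ consist of $d$ wins. Give $N$ of the opponents net wins $1$, and give the others the least feasible value $-(n-d)$. By SCM,
$$s_i\le s_p<F_n(U;\Sigma),\qquad \Sigma=N-(d-N)(n-d).$$

Now take $d$ universal alternatives who draw with each other. Let $\ell=\lceil\delta n\rceil-d$ *losers* lose to all of them, and let the remaining $n-d-\ell$ *winners* beat all of them. There are no other games. Each winner has score $F_n(U;\Sigma')$, where $\Sigma'=d(2\ell-n+d)$. We have
$$\Sigma'-\Sigma=2\ell d-N(n-d+1)\to\infty,$$
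so the winners are above $i$ for large $n$.

The winners and losers together form a macrovertex. Within it, let the winners draw with each other and beat all the losers. By Lemma 1 and SCM, the losers' scores fall. By Lemma 2(a), the winners' common score must therefore rise. The winners are now universal with net wins $d+\ell$, so their new score is $v_n(\lceil\delta n\rceil)$. ∎

### 5.3. Net Wins Come First

From here to the end of Section 6, we consider only the scores of alternatives that have at least one game.

**Proposition 1.** *If $b_i>b_j$, then $s_i>s_j$.*

*Proof.* Every integer occurs as a number of net wins, so we may assume $b_i=b_j+1$. By duality we may also assume $b_i\ge1$. Write $B=\lceil\delta n\rceil$.

Let $j$ have $d$ games, and let $U$ be its list of results with one win added. Fix any alternative $k$ with results $U$, and take $\delta<1/(2d+1)$. For large $n$, SCM and Lemmas 3 and 4 give
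$$s_j<F_n\bigl(U;dB-(n-d-1)\bigr)<F_n\bigl(U;-(d+1)B\bigr)<s_k.$$
In the first inequality, the extra win is over an opponent with the least feasible net wins. Thus *every* alternative with results $U$ is above $j$. By Lemma 3(c), $s_j<v_n(b_i)$ for all large $n$.

Let $U'$ be the list of the $d'$ results of $i$, and now take $\delta<1/d'$. Since $b_i\ge1$, for large $n$ we have
$$s_i>F_n(U';-d'B)>F_n\bigl(U';-(n-d')b_i\bigr)=v_n(b_i).\qquad∎$$

The mechanism is as follows. SCM rewards a win over any opponent, however weak. MVI lets that opponent's weakness be shared among all the opponents. Together they make one win outweigh any schedule.

## 6. The Three Tie-Breakers

### 6.1. Classes and Records

Let $R_r=\mathbb Z[\varepsilon]/(\varepsilon^r)$, with elements $y=y_0+y_1\varepsilon+\cdots$ ordered lexicographically. Put $e=\varepsilon^{r-1}$, so that $\varepsilon e=0$.

The *$r$-class* of an alternative $i$ is $x_i \bmod \varepsilon^r$. Let $S_y$ be the set of scores of the alternatives of class $y$, over all profiles. An *$r$-record* is a nonempty list of entries $(\rho_a,y^a)$, each consisting of a result and an opponent's $r$-class. By (1), an $r$-record with $d$ entries determines the $(r+1)$-class of its owner:
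$$\frac{\sum_a\rho_a+\varepsilon\sum_a y^a}{1+d\varepsilon}\in R_{r+1}.\tag{2}$$
We call (2) the *value* of the record, and its reduction to $R_r$ the *class* of the record.

To *pad* a record of class $w$ is to add $g$ wins, $g$ losses and $h$ draws, all against class $w$. Padding preserves the value.

**Lemma 5.** *Label the alternatives of a profile arbitrarily by elements of $R_r$. By attaching trees at the alternatives where (1) fails, one can make the labels the true $r$-classes. In particular, every $r$-record occurs and every $S_y$ is nonempty.*

*Proof.* System (1) has a unique solution over $R_r$, so it suffices to prove the following claim. For any $y,f\in R_r$, there is a labelled tree with root label $y$ such that (1) holds off the root and the right-hand side of (1) at the root equals $f$.

The claim is trivial for $r=0$. To pass from $r$ to $r+1$, give the root one draw and $|f_0|$ games with result $\operatorname{sign}f_0$. Choose its opponents' labels in $R_r$ so that the right-hand side at the root is $f$ in $R_{r+1}$. By induction, attach trees to these opponents so that (1) holds in $R_r$ off the root. Then lift every non-root label to $R_{r+1}$ by evaluating the right-hand side of (1). ∎

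We prove two statements by induction on $r$, for all admissible procedures at once, so that their duals are also available.

**(L$_r$)** *A greater $r$-class implies a greater score.*

**(C$_r$)** *Let $T$ be an $r$-record of class $y$, and let $\sigma\in S_y$. Obtain $T_t$ by adding $te$ to the class in one chosen entry. For all large integers $t$, every alternative with record $T_t$ has score above $\sigma$.*

All the records $T_t$ have class $y$. Theorem 1 is (L$_4$), and Proposition 1 is (L$_1$).

**Lemma 6.** *(C$_1$) holds.*

*Proof.* By (L$_1$), an alternative with net wins $\beta$ lies between $v_n(\beta-1)$ and $v_n(\beta+1)$. Suppose two alternatives have the same $d$ results, and the sum of the opponents' net wins is greater by at least $4d$ for the first. Lemma 3(b) with large $n$ then shows that the first has the greater score.

Let $\sigma=s_j$. The record of $j$ and the record $T$ have the same net wins, so they can be padded to have the same list of results $U$.

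Take $k$ with the record of $j$, but with all classes raised by $1$. Take $k'$ with record $T_t$, but with all classes lowered by $1$. Lemma 5 lets us give each of them as many twins as needed, and Lemma 2(b) pads their results to $U$ without changing their scores. For large $t$, the previous paragraph gives $s_{k'}>s_k$. By SCM, $s_k>\sigma$, and every alternative with record $T_t$ is above $k'$. ∎

Now fix $r\in\{1,2,3\}$ and assume (L$_r$) and (C$_r$). Classes and records mean $r$-classes and $r$-records unless stated otherwise. We shall often use the following fact.

**(B)** *The scores of all alternatives with a given record of class $y$ lie strictly between two fixed elements of $S_y$.*

To see this, shift every class in the record by $e$ or by $-e$, and apply Lemma 5, (L$_r$) and SCM.

### 6.2. Moves and Their Invariants

For a class $\nu$, put $D=|\nu_0|+4$. Given any profile $H$, with its own $b$ and $\Delta$, let
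$$\xi=\bigl((1+D\varepsilon)I-\varepsilon\Delta\bigr)^{-1}b.$$
The list of classes $(\nu+\xi_v)_{v\in H}$ is a *configuration over $\nu$*. By (1), these are the classes that arise when $H$ is inserted into a macrovertex whose members have class $\nu$, no inner games, and $D$ outside games each. Indeed, $\sum_v\xi_v=0$, so the outside equations are unaffected.

A *move* replaces $|H|$ copies of $\nu$ in a list by this configuration, in any order, or does the reverse. When it is applied to a record, the results stay in place.

Put $\theta=(1+D\varepsilon)^{-1}$. Then $\xi(\varepsilon)=\theta\,x(\theta\varepsilon)$, where $x$ solves (1) for $H$. This transformation of $R_r$ is unitriangular, hence bijective. By Lemma 5 and disjoint unions, *every finite list of classes is part of a configuration over any given $\nu$.*

Moves preserve the length and the sum of a list. For $r=3$ they also preserve the sum of
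$$Q(y)=y_0y_2-y_1^2.$$
Indeed, the cross terms between $\nu$ and $\xi_v$ sum to zero. With the symmetric matrix $K=\Delta-DI$, we also have
$$\sum_vQ(\xi_v)=\langle b,K^2b\rangle-\langle Kb,Kb\rangle=0.$$
Note that $Q(y+e)=Q(y)+y_0$.

**Lemma 7.** *Let two lists of classes have the same length, the same sum and, if $r=3$, the same sum of $Q$. Let $\mu$ be any class. After enough copies of $\mu$ are appended to both lists, moves transform the first into the second.*

*Proof.* Any auxiliary classes can be created from copies of $\mu$ and turned back at the end. So we may append any common list. Two entries can be exchanged by including them in a configuration, collapsing it, and expanding it in another order. Hence we may treat lists as multisets.

Call a map $\varphi$ from $R_r$ to an abelian group *invariant* if moves preserve its sum over a list. We claim that every invariant map is a combination, with coefficients in the group, of $1,y_0,\dots,y_{r-1}$ and, for $r=3$, of $Q$.

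For $r=1$, put any two classes $y,y'$ into a configuration and add a win of the first over the second. This gives
$$\varphi(y+1)-\varphi(y)=\varphi(y')-\varphi(y'-1),$$
so $\varphi$ is affine.

For $r\ge2$, put $y$ and $y'=y+\varepsilon^{r-2}+ce$ into a configuration, where $c\in\mathbb Z$, and add a draw between them. They become $y+e$ and $y'-e$, and no other class changes. So $\gamma(y)=\varphi(y+e)-\varphi(y)$ satisfies $\gamma(y)=\gamma(y'-e)$. Since $c$ is arbitrary, $\gamma$ does not depend on the last two coefficients.

For $r=2$, therefore, $\gamma$ is constant, and $\varphi-y_1\gamma$ does not depend on $y_1$.

For $r=3$, shifting $\nu$ by $e$ shifts the whole configuration by $e$, so $\gamma$ is itself invariant. It depends only on $y_0$, and the argument for $r=1$ gives $\gamma=\gamma'+y_0\gamma''$. Then $\varphi-y_2\gamma'-Q(y)\gamma''$ does not depend on $y_2$.

In both cases the remainder is an invariant map on $R_{r-1}$, because every move there lifts to $R_r$. The claim follows by induction.

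Apply the claim to the natural map into the free abelian group on $R_r$ modulo the relations given by moves. It shows that our multisets $Y,Y'$ satisfy $Y-Y'=\sum_l(A_l-A'_l)$ for some moves $A_l\to A'_l$. Thus $Y+\sum A'_l=Y'+\sum A_l$, and moves transform this multiset into $Y'+\sum A'_l$. ∎

For $r=3$ and a record $T$ of class $w$, put
$$\kappa(T)=\sum_a\bigl(Q(y^a)-Q(w)\bigr).$$
Both padding and moves preserve $\kappa$.

**Corollary 1.** *Two records with the same value, and the same $\kappa$ if $r=3$, can be padded so that moves transform one into the other.*

*Proof.* Pad them to have the same results. By (2), their lists of classes now have the same sum. For $r=3$ they also have the same sum of $Q$. Apply Lemma 7, appending draws against $\mu=w$. ∎

### 6.3. Attainable Records

Alternatives of the same class can have different scores, so moves on classes do not directly give equalities of scores. The following notion keeps track of this.

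Fix an alternative $j$ of class $w$. Mark each entry of a record of class $w$ as *bounded*, *low* or *free*. A *cap* for an entry of class $y$ is an element of $S_y$. The marked record is *attainable* (from $j$) if the following holds:

> There are caps for the bounded entries such that, for every choice of caps for the low entries, some alternative $k$ has this record, has $s_k\ge s_j$, and has no opponent's score above the corresponding cap.

We call $k$ a *witness*. The record of $j$, with all entries bounded, is attainable.

**Lemma 8.** *The following rules preserve attainability.*

1. *Pad the record, marking the new entries bounded.*
2. *Remove a padding whose entries are all low, leaving a nonempty record.*
3. *Apply a move to entries that are all bounded or all low, keeping their marks.*
4. *Replace the class $y$ of any entry by $y+e$, and mark the entry low.*

*Proof.* We build profiles "before" and "after" the operation, around an alternative $k$ labelled $w$. Each entry gets its own opponent of $k$.

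*Passive opponents.* An entry not involved in the operation gets an opponent who plays $k$, the twins of $k$ if there are any, and some private opponents. The private games give it the required net wins and include one draw. We choose the label of the opponent in that draw so that (1) holds for the required class. Adding $te$ to this label preserves the equation. We call $t$ the *dial* of the entry.

*Opponents in a configuration over $\nu$.* These form a macrovertex $M$. Every member of $M$ has the following outside games:

- one win, one draw and one loss against $k$ and two further alternatives labelled $w$, arranged so that $k$ gets the required result;
- $|\nu_0|$ games with result $\operatorname{sign}\nu_0$ against further common opponents;
- one draw with a last common opponent.

The last label is chosen so that the members have class $\nu$ when $M$ has no inner games. It provides a common dial. Each member has $D$ outside games, so inserting $H$ produces the configuration.

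Lemma 5 completes the profile without adding games to $k$, its twins or its opponents. By (C$_r$) and its dual, a dial can push the scores it controls above or below any given elements of their classes. Once a dial is fixed, (B) bounds these scores on both sides within their classes. All these bounds depend only on records, so other dials do not disturb them.

*Setting the passive dials.* We proceed in this order.

- For a bounded entry, set the dial so that the opponent is above the old cap. Then (B) supplies the new cap.
- For a low entry, given the new cap, set the dial so that the opponent is below it. Use the lower bound from (B) as the old cap.
- Take a witness for these old caps. For each free entry, set the dial so that the opponent is above the witness's opponent.

In each rule, $k$ "before" will dominate the old witness, and $s_k$ will not change in passing to "after". Then $k$ "after" is a new witness.

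For Rule 1, give $k$ twins and then add the round robin of Lemma 2(b). The labels still satisfy (1). The twins have a fixed record, so (B) supplies their caps.

For Rule 2, reverse this construction. Use the lower bounds from (B) as the old caps of the padding.

For Rule 3, change the games within $M$. Set the common dial as for a bounded or a low passive entry, according to the marks.

For Rule 4, build the new record directly and treat the changed entry as low and passive. By (L$_r$), its opponent is above every alternative of class $y$. ∎

**Lemma 9.** *Let $T$ be a record of class $y$ and let $\sigma\in S_y$. For large $N$, every alternative whose record is $T$ plus $N$ draws against class $y-2e$ has score below $\sigma$. Dually, $N$ draws against class $y+2e$ give a score above $\sigma$.*

*Proof.* Let $T'$ be $T$ plus one draw against class $y-(t+2)e$. By the dual of (C$_r$), choose $t\ge0$ so that every alternative with record $T'$ is below $\sigma$.

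By Lemma 7, for large $N$ moves transform $N$ copies of $y-2e$ into one copy of $y-(t+2)e$, $t$ copies of $y-e$, and $N-t-1$ copies of $y-2e$.

Start from any alternative $j$ with the stated record, and apply these moves by Rule 3. Raise the last $N-1$ entries to class $y$ by Rule 4, and remove them by Rule 2. So some $k$ with record $T'$ satisfies $s_j\le s_k<\sigma$. ∎

**Lemma 10.** *Suppose the classes in a group of entries form a configuration. The following rules also preserve attainability.*

5. *Let all entries of the group be bounded. Let one of them, $a$, have class $\mu$, and let a set $P$ of them have class $\mu+2e$. Mark $a$ free and all of $P$ low.*
6. *Let all entries of the group be low except one bounded entry of class $z$, and let another entry of the group have class $z+2e$. Mark the bounded entry low.*

*Proof.* Use the construction of Lemma 8, with the group as $M$. Draws between members whose classes differ by $2e$ change no class, since $\varepsilon e=0$. By Lemma 1, they do not change $s_k$ either.

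For Rule 5, fix the dial so that all members are above their old caps. Then add $N$ draws between the opponent for $a$ and each opponent for $P$. By Lemma 9, a large $N$ brings the opponents for $P$ below any given caps. The remaining members, other than $a$, keep their records. So (B) gives them caps independent of $N$.

For Rule 6, set the dial so that all members are below the new caps. This is the profile "after". Obtain the profile "before" by adding $N$ draws between the two named members. By Lemma 9, a large $N$ lifts the member of class $z$ above its old cap. With $N$ fixed, (B) gives lower bounds for the other members, and we use these as their old caps. ∎

**Lemma 11.** *If a record is attainable with all entries bounded, then it is attainable with any one chosen entry free and all the others low.*

*Proof.* Let the chosen entry $a$ have class $\mu$, and put $\nu=\mu+2e$. Choose a configuration $Y_0$ over $\nu$ that contains $\mu$. Choose a configuration $Y_1$ over $w$ that contains $Y_0$ and one more copy of $\nu$. For each class $z$ in the record or in $Y_1$, choose a configuration $Z_z$ over $\nu$ that contains $z$ and $z+2e$. Let $N$ be at least the length of every $Z_z$.

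By Rules 1 and 3, append $N$ bounded copies of $Y_1$. Select from them the entries of one copy of $Y_0$, using $a$ in place of its entry $\mu$, together with the $N$ extra copies of $\nu$. These entries form a configuration over $\nu$, in which the extra copies correspond to isolated vertices. Rule 5 makes $a$ free and the $N$ copies of $\nu$ low.

Take a remaining bounded entry, of class $z$. By Rule 3, turn some of the low copies of $\nu$ into $Z_z$. Apply Rule 6 to this group, with the bounded entry in place of its entry $z$. Then turn the original copy of $Z_z$ back into copies of $\nu$.

Repeat until every entry except $a$ is low. Finally, turn the copies of $Y_1$ back into padding and remove it by Rule 2. ∎

### 6.4. The Induction Step

*Proof of (L$_{r+1}$) for $r\le3$.* All classes occur, so by (L$_r$) and transitivity it suffices to treat the case
$$x_i\equiv x_j+\varepsilon^r\pmod{\varepsilon^{r+1}}.$$
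Let $T_i$ and $T_j$ be the records of $i$ and $j$. Choose a class $z$, with $z_0=\kappa(T_i)-\kappa(T_j)$ if $r=3$.

Pad $T_j$ and make a move to obtain a record $T$ with an entry of class $z$. Let $T^+$ be $T$ with this class raised to $z+e$. Then $T^+$ and $T_i$ have the same value, and the same $\kappa$ if $r=3$. By Corollary 1, there are paddings $P,P'$ such that moves transform $T^++P$ into $T_i+P'$.

The record $T+P$ is attainable from $j$ with all entries bounded. By Lemma 11, we can make the entry $z$ free and the others low. By Rule 4, $T^++P$ is attainable with all entries low. By Rules 3 and 2, so is $T_i$.

By (B), we may choose caps strictly below the scores of the opponents of $i$. For the resulting witness $k$, SCM gives $s_i>s_k\ge s_j$. ∎

*Proof of (C$_{r+1}$) for $r\le2$.* Let $T$ be an $(r+1)$-record with a chosen entry, and let $j$ have the same $(r+1)$-class as $T$. Reduce $T$ to an $r$-record $\bar T$. Then $\bar T$ has the same value as the $r$-record of $j$.

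By Corollary 1 and Rules 1 and 3, some padding of $\bar T$ is attainable from $j$ with all entries bounded. By Lemma 11 and Rule 2, $\bar T$ is attainable with the chosen entry free and the others low.

For each other entry, of $(r+1)$-class $y$, take as its cap the score of an alternative of $(r+1)$-class $y-\varepsilon^r$. Fix a witness $k$. For large $t$, the chosen entry of $T_t$ has a greater $(r+1)$-class than the corresponding opponent of $k$. By (L$_{r+1}$) and SCM, every alternative with record $T_t$ has score above $s_k\ge s_j$. ∎

Starting from (L$_1$) and (C$_1$), we obtain in turn (L$_2$), (C$_2$), (L$_3$), (C$_3$) and (L$_4$). This proves Theorem 1. ∎

## 7. A Family of Admissible Procedures

For real $\lambda$, define the following vectors, with products taken componentwise:
$$u^0=b,\qquad u^1=\Delta b,\qquad u^2=\Delta^2b,\qquad u^3=\Delta^3b+\lambda\,(u^0u^2-u^1u^1),$$
$$u^{l+1}=\Delta u^l\qquad(l\ge3).$$
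Let $\mathcal S_\lambda$ rank the alternatives lexicographically by $(u^0_i,u^1_i,\dots)$. Only countably many such sequences occur, so their order can be represented by real scores. On each profile, $\mathcal S_0$ gives the generalized row sum ranking for all sufficiently small $\varepsilon>0$.

**Theorem 2.** *Every $\mathcal S_\lambda$ is admissible and satisfies splitting balance. Any two of these procedures rank some profile differently. There is a profile in which two compared alternatives $i,j$ agree in $b,\Delta b,\Delta^2b,\Delta^3b$ and satisfy $(\Delta^4b)_i>(\Delta^4b)_j$, while $\mathcal S_1$ puts $j$ above $i$.*

*Proof.* II and AR are immediate.

*SCM.* Let $i$ dominate $j$. If a game was deleted or a result is strictly better, then $b_i>b_j$. Otherwise $i$ and $j$ have the same results.

Each $u_i^{l+1}$ is the sum of $u^l$ over the opponents of $i$, plus a function of the number of games of $i$ and of $u_i^0,\dots,u_i^l$. Let $l$ be the first index at which some matched opponents differ. Then $i$ and $j$ agree through index $l$, and $u_i^{l+1}>u_j^{l+1}$. If there is no such index, their sequences coincide.

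*MVI.* Fix a macrovertex $M$. Call a vector *conserved* if its components outside $M$ and its sum over $M$ do not depend on the games within $M$. The vector $b$ and the constant vector $1$ are conserved. For any $u$ and $v$,
$$(u\Delta v-v\Delta u)_i=\sum_{\text{games of }i}(u_iv_{\rm opp}-v_iu_{\rm opp}).\tag{3}$$
When (3) is summed over $M$, the inner games cancel. The games between $M$ and an outside alternative involve $M$ only through $\sum_Mu$ and $\sum_Mv$. So (3) is conserved whenever $u$ and $v$ are.

Taking $u=1$ shows that $\Delta$ maps conserved vectors to conserved vectors. Taking $u=b$ and $v=\Delta b$ shows that $u^0u^2-u^1u^1$ is conserved. Hence every $u^l$ is conserved.

*Splitting balance.* If there is a game between $J_1$ and $J_2$, then $\sum_{J_1}b>0>\sum_{J_2}b$, which suffices. Otherwise every $u^l$ sums to zero on each part, by (3). So some sequence in $J_1$ is lexicographically nonnegative, and some sequence in $J_2$ is nonpositive.

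*The fifth criterion.* Let $c\ne0$ and $t$ be integers. By Lemma 5, there is an alternative $i$ whose only games are draws with opponents of $4$-classes $c\varepsilon+t\varepsilon^3$ and $-c\varepsilon$. Then $x_i\equiv t\varepsilon^4\pmod{\varepsilon^5}$. Both opponents have $u^0u^2-u^1u^1=-c^2$. Therefore
$$u_i^0=\dots=u_i^3=0,\qquad u_i^4=t-2\lambda c^2.$$

Add a separate pair of alternatives with a single draw, and let $j$ be one of them. All $u_j^l$ vanish, and so does $x_j$. The case $t=c=\lambda=1$ proves the last assertion. The numbers $t/(2c^2)$ are dense in $\mathbb R$, so these profiles distinguish any two values of $\lambda$. ∎

This explains why Theorem 1 stops at four criteria. The invariant $Q$ is already present when the fourth criterion is derived. There, raising one opponent's class by $e$ can change the sum of $Q$ by any integer, so $Q$ is no obstacle. At the next level, such a raise leaves $Q$ unchanged, and $Q$ can influence the ranking.

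## 8. Four Procedures That Miss One Axiom

**Proposition 2.** *For each of SCM, MVI, II and AR, there is a procedure that satisfies the other three and, in some profile, ranks a compared alternative above one with more net wins. In the case of AR, the procedure also satisfies splitting balance.*

*Proof.* *Without SCM.* Take twice the number of wins minus the number of losses. This prefers three wins and three losses to a single win.

*Without MVI.* Take the Zermelo–Bradley–Terry scores [5, 12] with a quadratic penalty:
$$s_i=\sum_{\text{games of }i}\left(\frac{1+\rho}2-\frac1{1+\exp(s_{\rm opp}-s_i)}\right).$$
These equations describe the unique maximum of a strictly concave penalized log-likelihood.

Each summand increases in $\rho$ and $s_{\rm opp}$ and decreases in $s_i$. It is positive for a win and negative for a loss. Comparing the equations of two alternatives therefore gives SCM, as in [4, Theorem 2]. II is clear. In AR we have $s_q=-s_p$ and $s_p=N/(1+\exp 2s_p)$, so $s_p\to\infty$.

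In the example of Section 3, $|s_j|<5$ and $s_p+s_q+s_j=0$. The equation for $q$ then forces $s_p\to\infty$ as $N\to\infty$. Hence $s_j\to5$, whereas $s_i<1$.

*Without II.* Take the solution of (1) with $\varepsilon=1/(mn)$. It satisfies SCM and MVI by the results quoted in Section 1. In AR we have $x_p=-x_q=N/(1+2N\varepsilon)\ge N/3$. The old alternatives stay bounded in absolute value by the largest of their $|b_k|$, by the maximum principle for (1). So AR holds.

In the example of Section 3, $N\varepsilon=1/5$. Solving (1) gives $x_p/N\to5/7$ and $x_j\to10/7$, whereas $x_i<1$.

*Without AR.* Let $G$ have alternatives $1,2,3,4$, with two draws between $1$ and $2$, two between $2$ and $3$, six between $3$ and $4$, and one win of $3$ over $2$. Call an alternative *ordinary* if its component is not a copy of $G$, disregarding the identities of the judges. Rank the ordinary alternatives by $\mathcal S_0$, and use the tiers
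$$\text{copies of }1\ \succ\ \text{copies of }2\ \succ\ \text{ordinary}\ \succ\ \text{copies of }3\ \succ\ \text{copies of }4.$$
This puts $2$ above $3$, although $b_2=-1$ and $b_3=1$. II is clear.

A dominating alternative has no more non-wins and no fewer non-losses than the dominated one. In $G$ these counts are $(2,2)$, $(5,4)$, $(8,9)$ and $(6,6)$, so no position in $G$ dominates another. Two copies of one position have identical results against equally ranked opponents, so neither dominates the other strictly.

The draws between $1$ and $2$ prevent an ordinary alternative from dominating either of them. The draws between $3$ and $4$ prevent either of them from dominating an ordinary alternative. So SCM holds.

The profile $G$ has no macrovertex of size two or three. Hence a change within a macrovertex cannot create or destroy a copy of $G$ that contains an outside alternative. This gives MVI.

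Finally, a split as in splitting balance cannot separate two alternatives that have drawn. So any copy of $G$ lies within one part, and its top or bottom alternative gives the required inequality. If there is no copy of $G$, Theorem 2 applies. ∎

## 9. Concluding Remarks

SCM alone allows a biased ranking. In the first example of [4], alternative $1$ beats $2$ three times, $3$ draws three times with $1$, and $4$ draws three times with $2$. As noted there, the ranking $(4,2,1,3)$ is consistent with SCM. Here $b=(3,-3,0,0)$ and $(\Delta b)_3=9=-(\Delta b)_4$. So every admissible procedure gives the natural ranking $(1,3,4,2)$.

Theorem 1 gives an axiomatic basis for ranking by points and then by the Buchholz score. It is also an impossibility result: a procedure that ever lets a hard schedule outweigh one net win must give up one of the four axioms.

The proof uses draws, repeated comparisons and arbitrarily large auxiliary profiles. It says nothing about procedures defined only for fixed $n$ and $m$, or only for Swiss-system schedules. We have also not described all admissible procedures. Repeated use of (3) yields further conserved vectors, and it remains open how far such vectors account for the freedom left after the fourth criterion.

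## References

[1] D. Bouyssou, Ranking methods based on valued preference relations: a characterization of the net flow method, *European J. Oper. Res.* 60 (1992) 61–67.

[2] P. Yu. Chebotarev, Aggregation of preferences by the generalized row sum method, *Math. Social Sci.* 27 (1994) 293–320.

[3] P. Chebotarev and E. Shamis, From incomplete preferences to ranking via optimization, arXiv:math/0602552.

[4] P. Yu. Chebotarev and E. Shamis, Preference fusion when the number of alternatives exceeds two: indirect scoring procedures, *J. Franklin Inst.* 336 (1999) 205–226; arXiv:math/0602171.

[5] R. A. Bradley and M. E. Terry, Rank analysis of incomplete block designs: I. The method of paired comparisons, *Biometrika* 39 (1952) 324–345.

[6] L. Csató, On the ranking of a Swiss system chess team tournament, *Ann. Oper. Res.* 254 (2017) 17–36; arXiv:1507.05045.

[7] L. Csató, An impossibility theorem for paired comparisons, *Cent. Eur. J. Oper. Res.* 27 (2019) 497–514; arXiv:1612.00186.

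[8] J. González-Díaz, R. Hendrickx and E. Lohmann, Paired comparisons analysis: an axiomatic approach to ranking methods, *Soc. Choice Welf.* 42 (2014) 139–169.

[9] R. B. Myerson, Axiomatic derivation of scoring rules without the ordering assumption, *Soc. Choice Welf.* 12 (1995) 59–74.

[10] H. P. Young, An axiomatization of Borda's rule, *J. Econom. Theory* 9 (1974) 43–52.

[11] H. P. Young, Social choice scoring functions, *SIAM J. Appl. Math.* 28 (1975) 824–838.

[12] E. Zermelo, Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung, *Math. Z.* 29 (1929) 436–460.
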